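# Refreshed Forwarding: Time-Optimal Decoupled Pipeline Training via Post-Update Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZeroLock trains the $K$ chunks of a model concurrently on local losses that share one frozen readout head. To keep the pipeline busy, each stage forwards its hidden state before updating. We ask what this early forwarding costs, and show that it can cancel the entire speedup of the pipeline. We study chunks that are nonlinear in their input and affine in their adapter weights, with local condition number $\kappa$. Under every shared step-size schedule, early forwarding needs $\Omega(K\kappa)$ rounds in the worst case. This is tight up to logarithms and equals the cost of training the chunks one after another. If each stage instead recomputes its hidden state after updating, then $\tilde{\mathcal O}(\kappa)$ rounds suffice, with no assumption on the drift of the iterates. Depth enters only through a mismatch between consecutive readouts at the solution, which is bounded in our hard instances. With accelerated local steps, the total pipeline time falls to $\tilde{\mathcal O}(K+\sqrt{K\kappa})$. We prove that this is optimal among first-order pipelines.

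## I. Introduction

Local learning removes the update locking of backpropagation (BP) by giving each model chunk its own loss. Dai et al. [1] use it in ZeroLock, a pipeline for fine-tuning large language models. Two of their design choices concern us.

- **Shared readout:** Every chunk is scored through the same frozen head, by a task term and a consistency term.
- **Early forwarding:** A stage sends its hidden state downstream before its own backward pass.

In [1], early forwarding is treated as a scheduling technique, and indeed sending the same tensor later would not change the iterates. However, sending it early rules out sending the hidden state of the *updated* chunk. Under a shared readout, all stages then correct the same error at once.

For example, take scalar chunks $z_k=z_{k-1}+\omega_k$ with $z_0=1$, local losses $z_k^2/2$, zero initial weights, and step size one. Each chunk alone would converge in one step. Under early forwarding, $z_k^{t+1}=z_{k-1}^{t+1}-z_{k-1}^t$, so
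$$z_K^t=(-1)^t\binom{K-1}{t}.$$
The error becomes exponentially large before it vanishes. If each stage forwards its post-update output, the error is zero after one round.

**Main Question.** *Does the throughput gained by early forwarding shorten the time to convergence?*

We divide it into three questions.

- **Q1** Can a forward-only pipeline converge in a number of rounds that does not grow with $K$?
- **Q2** Can early forwarding do so with a suitable warm-up and decay of the step size?
- **Q3** What is the least time in which a pipeline can solve all $K$ local problems?

Existing analyses leave these open. Decoupled greedy learning [2] assumes that the input distribution of each module approaches its limit summably fast. ZeroLock [1] obtains a rate of $\tilde{\mathcal O}(1/\sqrt T)$ under a stability assumption along the trajectory. For Forward-Forward, Wu et al. [3] prove linear convergence to an error plateau, with a step size inversely proportional to depth. LoPT [4] already recomputes the boundary activation after an update, so that operation is not new. Its analysis covers two chunks and retains a drift term. These works allow nonconvex local problems, which we do not, but none gives a depth-independent rate or a lower bound separating the two forwarding rules.

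For Q3, Colin et al. [5] show that pipelining cannot remove the depth factor for smooth end-to-end objectives. Bui [6] parallelizes stagewise boosting by a different mechanism, a coarse propagator.

Our contributions are as follows.

- **Depth-independent convergence (Q1):** Refreshed forwarding contracts a single weighted distance for all chunks, also with mini-batches (Theorem 1).
- **The price of early forwarding (Q2):** No shared schedule avoids a factor $K$, even with one weight per chunk and exact gradients (Theorem 2).
- **Optimal pipeline time (Q3):** About $\sqrt{\kappa/K}$ accelerated steps per round give the optimal time (Corollary 1 and Theorem 3).

The table gives full-batch times for a fixed consistency weight and bounded mismatch, without logarithms.

| Method | Time |
|---|---|
| $K$ consecutive runs of gradient descent | $K\kappa$ |
| Early forwarding, best shared schedule | $K\kappa$ (tight) |
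| Refreshed forwarding | $K+\kappa$ |
| $K$ consecutive accelerated runs | $K\sqrt\kappa$ |
| Refreshed forwarding, accelerated | $K+\sqrt{K\kappa}$ (optimal) |

Several ideas come from elsewhere. The two rules are Jacobi and Gauss–Seidel orderings [7], although here there is no common objective to descend. Chaining one inequality per learner is the method of online boosting [8]. Amplification along a chain of stable units is known as string instability [9], and we detect it with approximate eigenvectors [10]. Theorem 3 combines Nesterov's tridiagonal construction [11] with a random-walk estimate.

Section II answers Q1 and Q2, Section III answers Q3, and Section IV concludes.

## II. Forwarding Algorithms and Analysis

### A. Model and Algorithms

**Chunks:** As in the analysis of [1], each chunk maps one readout to the next. A sample from a finite dataset supplies an input $z_0\in\mathbb R^d$ and a target $y\in\mathbb R^d$. Chunk $k$ computes
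$$z_k=f_k(z_{k-1};\omega_k)=\Phi_k(z_{k-1})+J_k(z_{k-1})\,\omega_k .$$
The frozen map $\Phi_k$ and the feature matrix $J_k$ may be nonlinear and may depend on the sample. This covers a LoRA branch with a frozen down-projection under a linear head, and any chunk linearized in its own weights.

**Local Objective:** Let $\psi$ be convex with a $1$-Lipschitz gradient, and let $D_\psi$ be its Bregman divergence. Fix $\alpha\in(0,1]$, $\beta=1-\alpha$, and a weight decay $\lambda>0$. With $z'=f_k(z;\omega)$, define
$$\ell_k(\omega;z)=\alpha\big[\psi(z')-\langle y,z'\rangle\big]+\beta D_\psi(z',z)+\tfrac\lambda2\|\omega\|^2 .$$
The choice $\psi=\frac12\|\cdot\|^2$ gives ZeroLock with squared loss. Log-sum-exp gives cross-entropy plus the distillation term $D_{\rm KL}(p_{k-1}\|p_k)$, where $p_k=\operatorname{softmax}(z_k)$. Since we apply the divergence to logits, the arguments of this KL term are in the opposite order to [1].

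**Assumption 1 (Bounded Features).** $\|J_k(z)\|^2+\lambda\le L$ for all $k$, $z$, and samples.

Each $\ell_k(\cdot;z)$ is then $\lambda$-strongly convex and $L$-smooth. Put $\kappa=L/\lambda$. The expected local gradients all vanish at exactly one point, the *greedy solution*
$$\omega_k^*=\arg\min_\omega\mathbb E\,\ell_k(\omega;z_{k-1}^*),\qquad z_k^*=f_k(z_{k-1}^*;\omega_k^*),\qquad z_0^*=z_0 .$$
Training starts from $\omega^0=0$. We call $\omega=(\omega_1,\dots,\omega_K)$ *$\varepsilon$-accurate* if $\|\omega-\omega^*\|^2\le\varepsilon\|\omega^*\|^2$.

In round $t$, a fresh unbiased mini-batch passes through the pipeline, and stage $k$ receives its hidden states $z_{k-1}^t$. Let $\ell_k^t$ be the batch average of $\ell_k(\cdot;z_{k-1}^t)$.

**Early Forwarding (ZeroLock):** Stage $k$ sends $z_k^t=f_k(z_{k-1}^t;\omega_k^t)$ and then sets $\omega_k^{t+1}=\omega_k^t-\eta_t\nabla\ell_k^t(\omega_k^t)$.

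**Refreshed Forwarding:** Fix $m\ge1$ and $0<\eta\le1/(2L)$. Stage $k$ takes $m$ steps of the similar-triangles method [12] on $\ell=\ell_k^t$, starting from $x_0=v_0=\omega_k^t$ and $A_0=0$. In step $i=0,\dots,m-1$, let $b_i>0$ solve $b_i^2=\eta(A_i+b_i)(1+\lambda A_i)$, and set
$$A_{i+1}=A_i+b_i,\qquad q_i=\frac{A_ix_i+b_iv_i}{A_{i+1}},$$
$$v_{i+1}=\frac{(1+\lambda A_i)v_i+b_i(\lambda q_i-\nabla\ell(q_i))}{1+\lambda A_{i+1}},\qquad x_{i+1}=\frac{A_ix_i+b_iv_{i+1}}{A_{i+1}} .$$
The stage then keeps $\omega_k^{t+1}=v_m$ and sends $z_k^t=f_k(z_{k-1}^t;x_m)$.

**Remark 1.** For $m=1$, the point $x_1=v_1$ is one gradient step of size $\eta/(1+\lambda\eta)$. The only change from ZeroLock is then one extra forward pass.

### B. Theoretical Analysis: Chunk-Wise Comparison

For each sample, define
$$D_k(\delta)=D_\psi(z_k^*+\delta,z_k^*),\qquad r_k=\nabla\psi(z_k^*)-\alpha y-\beta\nabla\psi(z_{k-1}^*).$$
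The local gradient at the greedy solution is $\xi_k=J_k(z_{k-1}^*)^\top r_k+\lambda\omega_k^*$, and it has mean zero. Each $D_k$ is convex, nonnegative, and $1$-smooth, so $\|\nabla D_k\|^2\le2D_k$.

**Assumption 2 (Readout Mismatch).** There are $\rho_k\ge0$ such that the following hold for every sample and every $\delta$, with $z=z_{k-1}^*+\delta$ and $\tilde\delta=f_k(z;\omega_k^*)-z_k^*$:

- (a) $D_k(\tilde\delta)\le(1+\rho_k)D_{k-1}(\delta)$.
- (b) $D_{k-1}(\delta)\le(1+\rho_k)D_k(\delta)$.
- (c) $\langle\nabla D_{k-1}(\delta),\delta-\tilde\delta\rangle\le\rho_kD_{k-1}(\delta)$.
- (d) $\|(J_k(z)-J_k(z_{k-1}^*))^\top r_k\|^2\le\lambda\rho_kD_{k-1}(\delta)$.

The *total mismatch* is $\Lambda=\sum_k\log(1+\rho_k)$. It depends on the network at its greedy solution and involves no training trajectory.

**Proposition 1 (Size of the Mismatch).**

1. *For squared loss, suppose that $z\mapsto f_k(z;\omega_k^*)-z$ is $\nu_k$-Lipschitz and $z\mapsto J_k(z)^\top r_k$ is $\nu_k'$-Lipschitz. Then one can take $\rho_k=\max\{2\nu_k+\nu_k^2,\ 2\nu_k'^2/\lambda\}$.*
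2. *For cross-entropy, suppose that $\Phi_k(z)-z$ and $J_k$ do not depend on $z$. Then one can take $\Lambda=\sum_k\max_{\rm samples}\|\log p_k^*-\log p_{k-1}^*\|_\infty$.*

*Proof.* Part 1 follows from $D_k(\delta)=\|\delta\|^2/2$ and $\|\tilde\delta-\delta\|\le\nu_k\|\delta\|$. In part 2, $\tilde\delta=\delta$, and the left sides of (c) and (d) vanish. Moreover,
$$D_k(\delta)=\min_{c\in\mathbb R}\sum_ip_k^*(i)\big[e^{\delta_i-c}-1-(\delta_i-c)\big].$$
Every bracket is nonnegative, so comparing $p_k^*$ with $p_{k-1}^*$ entrywise gives (a) and (b). ∎

Thus, for squared loss and fixed features, $\Lambda\le2\sum_k\nu_k$, which is bounded for residual branches scaled by $1/K$. The adapters themselves need not be small, and their kernels $J_kJ_k^\top$ need not commute. For cross-entropy, $\Lambda$ is the length of the path of intermediate log-predictions.

Define
$$(a_k,\gamma_k)=\begin{cases}\left(\alpha-\rho_k,\ \dfrac{\alpha+3\rho_k}{\alpha-\rho_k}\right)&\text{if }\rho_k\le\alpha/2,\\[2mm](1,\ 1+2\rho_k+2\kappa)&\text{otherwise,}\end{cases}\qquad\Gamma=\prod_{k=1}^K\gamma_k .$$
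In the first case, $\log\gamma_k\le8\rho_k/\alpha\le10\log(1+\rho_k)/\alpha$. In the second, $\gamma_k\le3\kappa(1+\rho_k)$ and $\log(1+\rho_k)\ge0.4\alpha$. Hence
$$\log\Gamma\le10\,\alpha^{-1}\Lambda\log(3\kappa).\tag{1}$$

**Lemma 1 (Chunk-Wise Comparison).** *Fix a sample, an input $z=z_{k-1}^*+\delta$, and weights $\omega=\omega_k^*+\Delta$. With $\delta'=f_k(z;\omega)-z_k^*$,*
$$\ell_k(\omega;z)-\ell_k(\omega_k^*;z)\ge\langle\xi_k,\Delta\rangle+a_k\big[D_k(\delta')-\gamma_kD_{k-1}(\delta)\big].$$

*Proof.* Up to terms independent of $\omega$, the loss is $\psi(z')-\langle\alpha y+\beta\nabla\psi(z),z'\rangle+\frac\lambda2\|\omega\|^2$. We have $\delta'-\tilde\delta=J_k(z)\Delta$ and $\nabla\psi(z)=\nabla\psi(z_{k-1}^*)+\nabla D_{k-1}(\delta)$. With $X=\langle\nabla D_{k-1}(\delta),\delta'-\tilde\delta\rangle$, the left side therefore equals
$$\langle\xi_k,\Delta\rangle+D_k(\delta')-D_k(\tilde\delta)+\big\langle(J_k(z)-J_k(z_{k-1}^*))^\top r_k,\Delta\big\rangle-\beta X+\tfrac\lambda2\|\Delta\|^2 .$$
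By (a), (d), and Young's inequality, this is at least
$$\langle\xi_k,\Delta\rangle+D_k(\delta')-(1+2\rho_k)D_{k-1}(\delta)-\beta X+\tfrac\lambda4\|\Delta\|^2 .$$
Convexity and (c) give $X\le D_{k-1}(\delta')-(1-\rho_k)D_{k-1}(\delta)$. By (b),
$$\beta X\le(\beta+\rho_k)D_k(\delta')-(\beta-\rho_k)D_{k-1}(\delta),$$
which proves the first case. For the second, use
$$|X|\le\sqrt{2LD_{k-1}(\delta)}\,\|\Delta\|\le2\kappa D_{k-1}(\delta)+\tfrac\lambda4\|\Delta\|^2 .\qquad∎$$

This is where the shared readout matters. The output error of one chunk and the input error of the next are measured by the same function, so they can cancel in a sum over chunks.

### C. Theoretical Analysis: Convergence of Refreshed Forwarding

We need the standard estimate for the method of [12], with one slack term retained.

**Lemma 2 (Local Steps).** *Let $A=A_m$. Then $A\ge\eta m^2/4$, and for every $u$,*
$$A\big[\ell(x_m)-\ell(u)\big]+\frac{1+\lambda A}2\|v_m-u\|^2+\frac{\|x_m-v_0\|^2}{4m}\le\frac12\|v_0-u\|^2 .$$

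*Proof.* Let $\underline\ell(v)=\ell(q_i)+\langle\nabla\ell(q_i),v-q_i\rangle+\frac\lambda2\|v-q_i\|^2\le\ell(v)$. Since $x_{i+1}-q_i=b_i(v_{i+1}-v_i)/A_{i+1}$ and $L\eta\le1/2$, smoothness and convexity give
$$A_{i+1}\ell(x_{i+1})\le A_i\ell(x_i)+b_i\underline\ell(v_{i+1})+\tfrac{1+\lambda A_i}4\|v_{i+1}-v_i\|^2 .$$
The point $v_{i+1}$ minimizes $b_i\underline\ell(v)+\frac{1+\lambda A_i}2\|v-v_i\|^2$, a quadratic of curvature $1+\lambda A_{i+1}$. Comparing with its value at $u$ shows that
$$A_i[\ell(x_i)-\ell(u)]+\tfrac{1+\lambda A_i}2\|v_i-u\|^2$$
decreases by at least $\frac14\|v_{i+1}-v_i\|^2$ in step $i$. As $x_m$ is a convex combination of $v_1,\dots,v_m$, we have $\|x_m-v_0\|^2\le m\sum_i\|v_{i+1}-v_i\|^2$. Summing proves the inequality. Finally, $\sqrt{A_{i+1}}-\sqrt{A_i}\ge b_i/(2\sqrt{A_{i+1}})\ge\sqrt\eta/2$. ∎

Let $\bar\xi_k$ be the batch average of $\xi_k$, and let $\sigma^2=\sum_k\mathbb E\|\bar\xi_k\|^2$. For full batches, $\sigma=0$.

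**Theorem 1 (Convergence).** *Under Assumptions 1 and 2, refreshed forwarding satisfies*
$$\mathbb E\|\omega^T-\omega^*\|^2\le\frac{2\Gamma}\alpha\left[(1+\lambda A)^{-T}\|\omega^*\|^2+\frac{2mA\sigma^2}\lambda\right].$$

*Proof.* Fix a round $t$. Put $\Delta_k^t=\omega_k^t-\omega_k^*$, and let $\bar D_k$ be the batch average of $D_k(z_k^t-z_k^*)$, so that $\bar D_0=0$. Apply Lemma 2 with $u=\omega_k^*$, and Lemma 1 with $\omega=x_m$ to each sample. Because the stage forwards its output at $x_m$, the vector $\delta'$ in Lemma 1 is exactly $z_k^t-z_k^*$. Since
$$A\langle\bar\xi_k,x_m-v_0\rangle+\|x_m-v_0\|^2/(4m)\ge-mA^2\|\bar\xi_k\|^2,$$
we obtain
$$(1+\lambda A)\|\Delta_k^{t+1}\|^2+2Aa_k(\bar D_k-\gamma_k\bar D_{k-1})\le\|\Delta_k^t\|^2-2A\langle\bar\xi_k,\Delta_k^t\rangle+2mA^2\|\bar\xi_k\|^2 .$$
The inner product has mean zero, because $\Delta_k^t$ depends only on earlier batches.

Multiply by $w_k=1/(a_k\gamma_1\cdots\gamma_k)\in[1/\Gamma,\,2/\alpha]$ and sum over $k$. The divergences telescope to $2A\bar D_K/\Gamma\ge0$. Hence $V^t=\sum_kw_k\|\Delta_k^t\|^2$ obeys
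$$(1+\lambda A)\,\mathbb EV^{t+1}\le\mathbb EV^t+4mA^2\sigma^2/\alpha .$$
Iterating and using the bounds on $w_k$ proves the theorem. ∎

For $m=1$ we have $A=\eta$. Up to the factor $2\Gamma/\alpha$, this is the usual bound for stochastic gradient descent on one strongly convex problem. With full batches and $\eta=1/(2L)$, it gives $\varepsilon$-accuracy in $\mathcal O(\kappa G)$ rounds, where
$$G=\log\frac{2\Gamma}{\alpha\varepsilon}.$$
By (1), this count depends on $K$ only through $\Lambda$.

### D. Theoretical Analysis: The Price of Early Forwarding

A smooth warm-up might suppress the transient seen in the introduction, and a final decay might remove what remains. The next theorem shows that no such schedule works on all networks.

**Theorem 2 (Early Forwarding).** *Consider early forwarding with full batches.*

1. *Under Assumptions 1 and 2, the step size $\eta_t=\alpha/(16KL)$ gives $\varepsilon$-accuracy in $\mathcal O(K\kappa G/\alpha)$ rounds.*
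2. *Let $L=1$, $K\ge4$, $\kappa\ge2688$, and $\varepsilon\le1/(K\kappa)$. Let $\eta_0,\dots,\eta_{T-1}\in(0,2]$ be arbitrary. Suppose that $\omega^T$ is $\varepsilon$-accurate on every one-sample, squared-loss network with these $K,L,\kappa$ that has $d=3$, one weight per chunk, fixed features, and $\Lambda\le3$. Then $T\ge c\,\alpha K\kappa$ for an absolute constant $c>0$.*

*Proof of part 1.* Write $\eta$ for the step size and $g_k=\nabla\ell_k^t(\omega_k^t)$, and keep the notation above. For one sample, the local gradient minus $\xi_k$ equals
$$J_k(z)^\top\nabla D_k(\delta')-\beta J_k(z)^\top\nabla D_{k-1}(\delta)+(J_k(z)-J_k(z_{k-1}^*))^\top r_k+\lambda\Delta_k^t .$$
Using $\bar\xi_k=0$, (d), $a_k\ge\alpha/2$, and $a_k\gamma_k\ge\alpha(1+\rho_k)$, we get
$$\|g_k\|^2\le\tfrac{16L}\alpha a_k(\bar D_k+\gamma_k\bar D_{k-1})+4\lambda^2\|\Delta_k^t\|^2 .$$
Strong convexity and Lemma 1 give $\langle g_k,\Delta_k^t\rangle\ge a_k(\bar D_k-\gamma_k\bar D_{k-1})+\frac\lambda2\|\Delta_k^t\|^2$. Therefore
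$$\|\Delta_k^{t+1}\|^2\le\big(1-\tfrac{\eta\lambda}2\big)\|\Delta_k^t\|^2-\eta\big(2-\tfrac1K\big)a_k\Big[\bar D_k-\tfrac{2K+1}{2K-1}\gamma_k\bar D_{k-1}\Big].$$
Telescope as in Theorem 1, using $(\frac{2K+1}{2K-1})^K\le3$. This gives $\|\omega^T-\omega^*\|^2\le\frac{6\Gamma}\alpha(1-\frac{\eta\lambda}2)^T\|\omega^*\|^2$. ∎

For part 2, a slowly converging first chunk emits a signal, the middle chunks amplify it, and a slow last chunk remembers it. Assume the hypothesis of part 2, and put
$$\theta=\tfrac1{72},\qquad h=\theta-\lambda\ge\tfrac1{144},\qquad N=K-3,\qquad\tau=\sum_{t<T}\eta_t,\qquad Q=e^{4\lambda\tau}.$$
For a complex sequence $s(0),\dots,s(T)$, define
$$\|s\|_1=\sum_{t<T}\eta_t|s(t)|,\qquad\|s\|_{\rm Lip}=\max\Big\{\max_t|s(t)|,\ \max_{t<T}\frac{|s(t+1)-s(t)|}{\eta_t}\Big\}.$$
Define the linear operator $Ss=s+u$, where
$$u(0)=0,\qquad u(t+1)=(1-\theta\eta_t)u(t)-\alpha h\eta_ts(t).\tag{2}$$

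**Lemma 3 (Accuracy Limits Amplification).** *We have $Q^2\ge K\kappa$, and $\|S^ns\|_1\le2Q^6\|s\|_{\rm Lip}$ for all $s$ and $0\le n\le N$.*

*Proof.* Fix $n$ and a real sequence $s$ with $\|s\|_{\rm Lip}\le1$. Take $y=0$ and $z_0=-(2\sqrt\lambda/\alpha)\mathbf e_1$. The local gradient is $J_k^\top(z_k-\beta z_{k-1})+\lambda\omega_k$. Use the following chunks in order, with $\Phi_k$ the identity and $J_k=0$ unless stated otherwise.

*Clock.* Let $J_1=\sqrt\lambda\,\mathbf e_1$. The gradient is $2\lambda(\omega_1-1)$, so $\omega_1^t=1-c_t$ with $c_t=\prod_{i<t}(1-2\lambda\eta_i)$. The first hidden coordinate is $\bar z-\sqrt\lambda\,c_t$, where $\bar z$ is its value at $\omega_1=1$.

*Emitter.* Let $\Phi_2(z)=z+g(z^{(1)})\mathbf e_2$. Here $g$ linearly interpolates the values
$$g(\bar z-\sqrt\lambda\,c_t)=\lambda^{3/2}c_T\,s(t)\quad(0\le t\le T),\qquad g(\bar z)=0,$$
and is constant outside these nodes. Consecutive clock values differ by $2\lambda^{3/2}\eta_tc_t$, and the last is $\sqrt\lambda\,c_T$ from $\bar z$. Hence $g$ is $1$-Lipschitz.

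*Amplifiers.* The next $n$ chunks have $J_k=\sqrt h\,\mathbf e_2$. The quantity $\sqrt h\,\omega_k^t$ follows (2), driven by the second coordinate of the input. So each chunk applies $S$ to that coordinate.

*Memory.* The next chunk has $\Phi(z)=z+|z^{(2)}|\mathbf e_3$ and $J=\sqrt\lambda\,\mathbf e_3$. Its gradient is $2\lambda\omega+\sqrt\lambda\,|z^{(2)}|$. All contributions to its weight have the same sign, so the final weight has magnitude at least $\lambda^2c_T^2\|S^ns\|_1$.

Pad the network to $K$ chunks with identity chunks. Then $\omega^*=(1,0,\dots,0)$, and Proposition 1 gives $\Lambda\le2\log4<3$.

Accuracy of the clock gives $\sqrt\varepsilon\ge c_T\ge1/Q$, where we used $1-x\ge e^{-2x}$ on $[0,1/2]$. Thus $Q^2\ge K\kappa$. Accuracy of the memory chunk gives $\|S^ns\|_1\le\kappa^2Q^2\le Q^6$. For complex $s$, treat the real and imaginary parts separately. ∎

Set $R=\alpha hN/(48\log Q)$ and $Y=\theta R$.

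**Lemma 4 (The Step-Size Polynomial).** *Suppose $Y\ge1$. For $\varphi\in[1/2,Y]$ and $\zeta=\theta+\varphi^2/R+\mathrm i\varphi$,*
$$\prod_{t<T}|1-\eta_t\zeta|\le Q^{14}.$$

*Proof.* Let $p(t)=\prod_{i<t}(1-\eta_i\zeta)$, $q(t)=\prod_{i<t}(1-\eta_i\theta)$, and $\chi=1+\alpha h/(\zeta-\theta)$. Substitution in (2) gives $Sp=\chi p-(\chi-1)q$. Hence
$$\chi^Np=S^Np+(\chi-1)\sum_{j<N}\chi^{N-1-j}S^jq.\tag{3}$$
We have $\operatorname{Re}\frac1{\zeta-\theta}=\frac1{R+\varphi^2/R}\ge\frac1{2R}$ and $R\ge72$. Therefore
$$|\chi|^N\ge\Big(1+\frac{\alpha h}{2R}\Big)^N\ge e^{\alpha hN/(4R)}=Q^{12}.$$

Let $P=\max_{t\le T}|p(t)|$. Since $|\zeta|\le R\le K$, we have $\|p\|_{\rm Lip}\le KP$ and $P\le1+K\|p\|_1$. Also $\|q\|_{\rm Lip}\le1$. Dividing (3) by $\chi^N$ and applying Lemma 3 gives
$$\|p\|_1\le2Q^{-6}KP+4NQ^6 .$$
Since $K\le Q^2$ and $Q\ge2$, it follows that $P\le1+P/2+8Q^{10}$. Thus $P\le Q^{14}$. ∎

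*Proof of Theorem 2, part 2.* It suffices to show $T\ge\tau Y/8$, because
$$\tau Y=\frac{\theta\alpha hN\tau}{48\cdot4\lambda\tau}=\frac{\theta h}{192}\,\alpha N\kappa .$$
If $Y<1$, this follows from $\tau\le2T$. So assume $Y\ge1$.

For $\zeta$ as in Lemma 4, put $x=\operatorname{Re}\zeta$. Then $x\le\theta+\theta\varphi\le\varphi/2$. For every $\eta>0$,
$$|1-\eta\zeta|^2\ge(1+\eta^2\varphi^2)\Big(1-\frac{2\eta x}{1+\eta^2\varphi^2}\Big)\ge(1+\eta^2\varphi^2)\,e^{-4\eta x},$$
because the fraction is at most $x/\varphi\le1/2$. Lemma 4 now yields
$$\sum_{t<T}\log(1+\eta_t^2\varphi^2)\le4\tau\Big(\theta+\frac{\varphi^2}R\Big)+28\log Q .$$

Integrate this against $d\varphi/\varphi^2$ over $[1/2,Y]$. The right side contributes at most $12\theta\tau+224\lambda\tau\le\tau/4$. On the left, a step $\eta_t\ge2/Y$ contributes at least $(\log2)\eta_t/2\ge\eta_t/3$, from the subinterval $[1/\eta_t,2/\eta_t]$. The remaining steps sum to at most $2T/Y$. Hence $(\tau-2T/Y)/3\le\tau/4$, which is $T\ge\tau Y/8$. ∎

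On these networks $\Gamma\le(7+2\kappa)^2$. For fixed $\alpha$ and $\varepsilon=1/(K\kappa)$, one extra forward pass per stage therefore reduces the worst-case number of rounds from $\Omega(K\kappa)$ to $\mathcal O(\kappa\log(K\kappa))$.

## III. Pipeline Design

### A. Schedule and Running Time

In one *slot*, each stage can perform one local gradient evaluation or one forward pass, and transfer a hidden state. Under refreshed forwarding a stage spends $m+1$ slots on a round. It then starts the next round without waiting for downstream stages. Thus $T$ rounds take $(m+1)(T+K-1)$ slots.

The refresh pass stores no activations for a backward pass. Stages still exchange only hidden states, once per round. A larger $m$ reduces the number of rounds but makes the pipeline slower to fill.

**Corollary 1 (Pipeline Time).** *Under Assumptions 1 and 2, take full batches, $\eta=1/(2L)$, and $m=\lceil\sqrt{\kappa G/(K+G)}\,\rceil$. Refreshed forwarding is $\varepsilon$-accurate after*
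$$\mathcal O\big(K+\sqrt{K\kappa G}+\sqrt\kappa\,G\big)\ \text{slots}.$$

*Proof.* We have $\lambda A\ge m^2/(8\kappa)$ and $1/\log(1+x)\le1+1/x$. By Theorem 1, it suffices to take $T=\lceil G(1+8\kappa/m^2)\rceil=\mathcal O(K+G)$ rounds. These use $\mathcal O(m(K+G))$ slots. ∎

When $K\gg G$, the whole pipeline therefore costs as much as about $\sqrt K$ accelerated local solves.

### B. Optimality

Consider chunks with equal parameter dimension. A *first-order pipeline* is any method that obeys these rules.

- The input enters at stage 1, and hidden states advance by at most one stage per slot.
- Each local gradient is evaluated on an input obtained by passing $z_0$ through the upstream chunks, at some choice of their weights.
- Every weight vector used or returned lies in the span of gradients computed in earlier slots, at any stage.

This class contains both forwarding rules, momentum, per-chunk schedules, and chunk-by-chunk training. It even allows gradients to be shared between stages for free.

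**Theorem 3 (Lower Bound).** *Let $L=1$, $\kappa\ge2688$, and $e^{-\alpha K}\le\varepsilon\le(K\kappa)^{-6}$. There is a one-sample, squared-loss network with $\Lambda=0$ on which every first-order pipeline needs*
$$\Omega\big(K+\sqrt{\alpha K\kappa\log(1/\varepsilon)}\big)$$
*slots to return an $\varepsilon$-accurate point.*

*Proof.* It suffices to give one network for each term. For the first, take identity base maps and let only the last chunk have nonzero features, with $\omega_K^*\ne0$. All gradients vanish until the input reaches stage $K$.

For the second, put $j=\lfloor\log(1/\varepsilon)/40\rfloor$, so that $1\le j\le\alpha K/40$, and put $W=\sqrt{j\alpha K\kappa}$. Index coordinates by a cycle of length greater than $16W$, with shift matrix $\Pi$. Take $y=0$, $z_0=\mathbf e_0$, and
$$z_k=z_{k-1}+J\omega_k,\qquad J=(I-\Pi)/\sqrt8 .$$
Assumption 1 holds and $\Lambda=0$.

*What a pipeline can reach.* A local gradient equals $J^\top(\alpha z_{k-1}+J\omega_k)+\lambda\omega_k$, and $J^\top J$ couples only neighboring coordinates. After $t$ slots, all available weights are therefore supported within distance $t$ of $0$. The final readout of the returned weights is supported within distance $t+1$.

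*Where the solution lies.* With $H=JJ^\top$, stationarity gives
$$\omega_k^*=-\alpha(J^\top J+\lambda I)^{-1}J^\top z_{k-1}^*,\qquad z_k^*=\big[\beta I+\alpha\lambda(H+\lambda I)^{-1}\big]z_{k-1}^* .$$
The matrix $\lambda(H+\lambda I)^{-1}$ has Fourier symbol $[1+\kappa(1-\cos\phi)/4]^{-1}$. This is the characteristic function of a symmetric two-sided geometric law, with variance $\kappa/4$ and fourth moment $\kappa/4+3\kappa^2/8\le\kappa^2$.

So $z_k^*$ is the law of a $k$-step random walk wrapped on the cycle. Each step is zero with probability $\beta$ and otherwise has this geometric law. In particular, $\|z_k^*\|\le1$ and $\|\omega^*\|^2\le K\kappa/4$.

Split the $K$ steps into $j$ blocks with sizes between $K/(2j)$ and $2K/j$. Each size $n$ is at least $1/\alpha$. The block sum is symmetric, with variance $v=n\alpha\kappa/4$ and fourth moment at most $3v^2+n\alpha\kappa^2\le19v^2$. By the Paley–Zygmund and Chebyshev inequalities, it lies in $[\sqrt v/2,10\sqrt v]$ with probability at least
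$$\tfrac12\Big(\tfrac9{16\cdot19}-\tfrac1{100}\Big)\ge e^{-5}.$$
By independence, $z_K^*$ has mass at least $e^{-5j}\ge\varepsilon^{1/8}$ on $\mathcal I=[W/6,8W]$. This interval contains at most $8W\le2K\sqrt\kappa$ integers.

*Comparison.* Suppose that an $\varepsilon$-accurate point is returned with $t+1<W/6$. Its readout $z_K$ vanishes on $\mathcal I$, so Cauchy–Schwarz gives
$$\frac{\varepsilon^{1/4}}{2K\sqrt\kappa}\le\|z_K-z_K^*\|^2\le K\|\omega-\omega^*\|^2\le\frac{\varepsilon K^2\kappa}4 .$$
This contradicts $\varepsilon\le(K\kappa)^{-6}$. Hence $t\ge W/6-1=\Omega(W)$. ∎

In the range of Theorem 3, $\Lambda=0$ gives $G=\mathcal O(\log(1/\varepsilon))=\mathcal O(K)$. For fixed $\alpha$, Corollary 1 then matches the lower bound up to a constant. The optimal pipeline time is
$$\Theta\big(K+\sqrt{K\kappa\log(1/\varepsilon)}\big).$$

## IV. Conclusion

Under a shared readout, the choice of which hidden state to forward can decide whether concurrency saves time. Early forwarding can be as slow as training the chunks in sequence, whatever the shared schedule. Refreshed forwarding removes that factor of $K$, and accelerated local steps bring it to the optimal pipeline time.

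The results concern convergence to ZeroLock's own solution and do not compare its quality with that of BP. The upper bounds require chunks that are affine in their weights, so joint training of both LoRA factors is not covered. The lower bound in Theorem 2 concerns gradient descent with a shared schedule, and we have not extended it to Adam. Its constant is small, and we ran no experiments, so the size of the effect on short pipelines remains to be measured.
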